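# Point Source Super-resolution Via Non-convex Penalties: A Sharp Phase Transition for $L_p$ with Small $p$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when global minimization of a nonconvex penalty recovers point sources on the circle from their noiseless Fourier coefficients up to frequency $f_c$. For the $L_p$ penalty with small $p$, recovery of all signals on a given $K$-point support is decided by the largest eigenvalue of an explicit $K\times K$ matrix. Recovery holds when the eigenvalue is below 1 and fails when it is above 1, outside a window that shrinks as $p\to0$ and $f_c\to\infty$, provided the sources are at least $e^{-o(1/p)}$ Rayleigh lengths apart. If $p\to0$, $pK\to\tau\in(0,\infty)$ and $K/f_c\to0$, the critical separation converges to $R(\tau)$ Rayleigh lengths, where $R$ is an explicit function increasing from 0 to 1. When the number of sources is unrestricted, no fixed separable concave penalty other than $L_0$ reaches the Rayleigh length. For all large $f_c$, each one fails on some real signal with separation at least $\kappa/f_c$, where $\kappa>1$ depends on the penalty. This includes capped $L_1$, and the same holds for $L_{1-2}$.

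**Keywords** Super-resolution · Rayleigh length · $L_p$ minimization · Capped $L_1$ · $L_{1-2}$ · Phase transition

## 1 Introduction

Super-resolution (SR) is the recovery of fine structure from a device that transmits only low frequencies. For point sources, the signal is a finitely supported measure $\mu=\sum_{t\in T}\mu_t\delta_t$ on $\mathbb T=\mathbb R/\mathbb Z$, and the data are
$$\hat\mu(k)=\sum_{t\in T}\mu_te^{-2\pi ikt},\qquad |k|\le f_c .$$
We write $K=|T|$ and $m=f_c+1\ge2$. The Rayleigh length is $\lambda_c=1/f_c$.

**Definition 1** The minimum separation $\triangle(T)$ is the least wrap-around distance between distinct points of $T$. A penalty *resolves* $T$ if every complex signal supported in $T$ is its unique minimizer among all finitely supported measures with the same data.

A penalty that resolves $T$ also does so on every grid containing $T$. The benchmark is the following refinement of the theorem of Candès and Fernandez-Granda [3].

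**Theorem 1** [9] *If $f_c\ge1000$ and $\triangle(T)\ge1.26\lambda_c$, then $L_1$ resolves $T$.*

In the other direction, $L_1$ can fail for two sources closer than $\lambda_c/2$ [8]. Ferreira Da Costa and Dai [10] proved failure at separation $1/f_c-c/f_c^2$ for $c>2$ and large $f_c$, and recorded the conjecture that the asymptotic threshold is $\lambda_c$. The limits imposed by noise on arbitrary estimators are studied in [2, 6, 7, 16], and the stability of $L_0$ minimization in [14].

Lou, Yin and Xin [15] observed numerically that two nonconvex penalties outperform $L_1$ near and below the Rayleigh length. They are $L_{1-2}=\|\mu\|_1-\|\mu\|_2$ and capped $L_1$, which is $\sum_t\min(|\mu_t|,\alpha)$. Similar observations for reweighted atomic norms appear in [19]. The theory in [15] concerns local minimizers and stationary points. It leaves open which supports a nonconvex penalty resolves.

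A fixed cap treats small signals exactly as $L_1$ does, and the experiments in [15] favor varying $\alpha$. Averaging over all caps in a scale-free way gives the penalty $L_p=\sum_t|\mu_t|^p$ of [5], since
$$u^p=p(1-p)\int_0^\infty\min(u,\alpha)\,\alpha^{p-2}\,d\alpha,\qquad 0<p<1 .$$
Recovery thresholds for $L_p$ are known for Gaussian matrices [18]. Those methods do not apply to low-pass data.

### 1.1 Our contributions

First, we give a criterion for each individual support. Let $\triangle(T)\ge\Delta=\delta/m$ with $0<\delta\le2$, and let $\Lambda$ be the largest eigenvalue of
$$\Bigg[\sum_{k\ge0}\frac{e^{2\pi ik(t-t')-4\pi k\Delta}}{m+2k/p}\Bigg]_{t,t'\in T}.\tag{1}$$
Put $\varepsilon=\big(p\log\frac4{p\delta}\big)^{1/2}$. There is an absolute constant $C$ such that $L_p$ resolves $T$ if $\Lambda\le1-C\varepsilon$ (Theorem 2). It does not resolve $T$ if $\Lambda\ge1+C(\varepsilon+1/m)$ and $C(\varepsilon+1/m)\le1$ (Theorem 3). The operator behind (1) is the Lax operator of the Benjamin–Ono equation, with the source density as its potential.

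Second, we find the transition curve below the Rayleigh length (Theorem 4). If $p\to0$, $pK\to\tau\in(0,\infty)$ and $K/f_c\to0$, the critical separation for $K$ sources is $(R(\tau)+o(1))\lambda_c$.

Third, we consider arbitrarily many sources. For small $p$, separation $(1+C\sqrt{p\log(1/p)})\lambda_c$ suffices for $L_p$ (Corollary 1). However, the constant 1 is attained by no separable concave penalty except $L_0$, nor by $L_{1-2}$ (Theorem 5). The special case of $L_1$ contradicts the conjecture recorded in [10].

All results concern global minimizers and noiseless data in one dimension. Section 2 reviews null measures, and Section 3 sets up the eigenvalue problem. We prove the criterion in Section 4, derive the resolution limits in Section 5, and conclude in Section 6.

## 2 Review on $L_p$ minimization and null measures

Let $\mathcal N$ be the space of finitely supported measures $h$ with $\hat h(k)=0$ for $|k|<m$. Put
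$$J(h)=\sum_{\lambda\notin T}|h_\lambda|^p-\sum_{t\in T}|h_t|^p .$$
We use the standard null space argument [13]. If $\mu$ is supported in $T$, then $\|\mu+h\|_p^p\ge\|\mu\|_p^p+J(h)$. Hence $L_p$ resolves $T$ if $J>0$ on $\mathcal N\setminus\{0\}$. It suffices to check real $h$, because $J(h)$ is a positive multiple of $\int_0^{2\pi}J(\operatorname{Re}e^{i\vartheta}h)\,d\vartheta$. Conversely, if $J(h)<0$, then $h|_T$ has the same data as the cheaper measure $-h|_{\mathbb T\setminus T}$.

Given $n+2m$ distinct nodes $\lambda$ and $n$ points $Z_i$ in $[0,1)$, the weights
$$h_\lambda=\frac{\prod_i2\sin\pi(\lambda-Z_i)}{\prod_{\lambda'\ne\lambda}2\sin\pi(\lambda-\lambda')}\tag{2}$$
define a real element of $\mathcal N$. Indeed, they are proportional to the residues of a 1-periodic function that is $O(e^{-2\pi m|\operatorname{Im}z|})$. The weights are continuous in the nodes, so strict failures obtained from (2) persist on sufficiently fine grids.

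We write $D=(2\pi i)^{-1}d/dx$. The Poisson kernel $P_y$ on $\mathbb T$ has $\hat P_y(k)=e^{-2\pi|k|y}$ and satisfies
$$|(\log P_y)'|\le1/y,\qquad P_{3y}\le3P_y,\qquad P_y\ge\tanh\pi y .$$
For outer functions, Jensen's formula and Kolmogorov's weak-type inequality, see [11]. Constants $c,C>0$ are absolute unless stated otherwise.

## 3 Nonconvex SR via an eigenvalue problem

Until Section 5.2, we assume $0<p\le1/2$, and $T,\Delta,\delta,\varepsilon,\Lambda$ are as in Section 1.1. For $g(z)=\sum_{k\ge0}g_ke^{2\pi ikz}$ on the upper half-plane, define
$$\mathcal D(g)=\sum_kk|g_k|^2,\qquad E(g)=m\int_{\mathbb T}|g|^2+\frac2p\,\mathcal D(g).$$
The matrix (1) is the Gram matrix of the reproducing kernels for $E$ at the points $t+i\Delta$. Therefore
$$\Lambda=\sup_g\frac{N(g)^2}{E(g)},\qquad N(g)^2:=\sum_{t\in T}|g(t+i\Delta)|^2 .$$
The next lemma shows that the precise way of sampling $g$ near $T$ matters little.

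**Lemma 1** *(i) If $w\le4P_\Delta$ is a probability density, then*
$$\Big|\Big(\sum_t\int|g(x)|^2w(x-t)\,dx\Big)^{1/2}-N(g)\Big|\le C\sqrt{pE(g)}.$$
*(ii) If $|\operatorname{Re}z_t-t|\le\Delta$ and $p^2\Delta\le\operatorname{Im}z_t\le\Delta$, then*
$$\Big|\Big(\sum_t|g(z_t)|^2\Big)^{1/2}-N(g)\Big|\le C\varepsilon\sqrt{E(g)}.$$

*Proof* (i) Let $V(u)=\min_a\int|g(x)-a|^2P_\Delta(x-u)\,dx$. The minimum is attained at $a=g(u+i\Delta)$, and $V(t)\le eV(u)$ for $|u-t|\le\Delta$. Thus
$$\sum_tV(t)\le\frac e\Delta\int V=\frac e\Delta\sum_k(1-e^{-4\pi k\Delta})|g_k|^2\le C\mathcal D(g)\le CpE(g).$$
The claim follows from the triangle inequality.

(ii) Join $z_t$ to $t+i\Delta$ by a chain of $O(\log(1/p))$ discs with radii comparable to their heights. We can arrange that the doubled discs have bounded overlap and lie in the box $Q_t=\{|\operatorname{Re}z-t|<2\Delta,\ 0<\operatorname{Im}z<2\Delta\}$. The mean value property of $g'$ and Cauchy–Schwarz give
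$$|g(z_t)-g(t+i\Delta)|^2\le C\log(1/p)\iint_{Q_t}|g'|^2 .$$
The boxes have bounded overlap, and the integral of $|g'|^2$ over one period of the half-plane is $\pi\mathcal D(g)$. Sum over $t$ and use the triangle inequality. ∎

## 4 Theoretical properties

### 4.1 Exact recovery

We construct a test function $g$ from an arbitrary null measure. Its energy $E(g)$ is controlled by counting, at every level, how often a rational function takes a given value.

**Theorem 2** *There is an absolute constant $C_0$ such that $L_p$ resolves $T$ whenever $\Lambda\le1-C_0\varepsilon$.*

*Proof* By taking $C_0$ large, we may assume that $\varepsilon$ and $p$ are small. Let $h\in\mathcal N$ be real and nonzero. Put
$$\eta=p\Delta,\qquad\gamma=p^2\Delta,\qquad y_j=\eta+j\gamma\quad(j=1,\dots,4).$$

*Step 1: grouping the atoms near $T$.* Let $Z$ be the set of atoms at distance more than $\Delta/8$ from $T$. Averaging over $r\in[\Delta/4,\Delta/3]$ gives an $r$ with
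$$\sum_{\lambda\in Z}|h_\lambda|^p\sum_{t\in T+\mathbb Z}e^{-p(|\lambda-t|-r)^2/\eta^2}\le C\sqrt p\sum_{\lambda\in Z}|h_\lambda|^p.\tag{3}$$
The cells $I_t=[t-r,t+r]$ are disjoint. Define
$$M_t(y)=\sup_{\xi\in\mathbb R,\ l\in\{0,1\}}e^{-2\pi|\xi|y}\Big|\sum_{\lambda\in I_t}h_\lambda\Big(\frac{\lambda-t}\Delta\Big)^le^{-2\pi i\xi(\lambda-t)}\Big|,\qquad M_t=M_t(\eta).$$
Let $s_t$ be an atom of largest modulus in $I_t\setminus\{t\}$, and put $u_t=|h_{s_t}|$. If there is no such atom, use any point of $I_t\setminus\{t\}$, with weight zero. Let $S$ consist of the atoms outside $T$ other than the $s_t$.

List the numbers $|h_s|$ for $s\in S$, together with $M_t$ and $\min(M_t,u_t)$ for $t\in T$, as $a_1,a_2,\dots$. Put
$$B=\sum_ja_j^p>0,\qquad b_t=M_t+\sum_{s\in S\cap I_t}|h_s|,$$
so that $\sum_tb_t^p\le B$. Taking $\xi=0$ gives
$$|h_t+h_{s_t}|\le b_t,\qquad u_t|s_t-t|\le\Delta b_t .$$
In particular, if $s_t\in Z$, then $u_t\le8b_t$ and $|h_t|\le9b_t$. It follows that
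$$\sum_{\lambda\in Z}|h_\lambda|^p\le CB,\qquad\Big|\sum_{\lambda\in I}h_\lambda\phi(\lambda)\Big|\le Cb_t\sup_I\big(|\phi|+\Delta|\phi'|\big)\tag{4}$$
for $\phi\in C^1$, where $I$ is either $I_t$ or $[t-\Delta/8,t+\Delta/8]$.

If $v_1$ is the largest of the nonnegative numbers $v_i$, concavity gives $(\sum v_i)^p\le v_1^p+p\sum_{i\ge2}v_i^p$. Applying this to $|h_t|\le u_t+b_t$ yields
$$u_t^p-|h_t|^p\ge(1-p)\min(M_t,u_t)^p-M_t^p-p\sum_{s\in S\cap I_t}|h_s|^p .$$
Summing over $t$, we obtain
$$J(h)\ge(1-p)B-2\sum_tM_t^p.\tag{5}$$

*Step 2: counting values.* Put
$$H(z)=\sum_\lambda h_\lambda\pi\cot\pi(z-\lambda),\qquad I(y)=\int_0^1|H(x+iy)|^p\,dx .$$
Then $H(\bar z)=\overline{H(z)}$, and $H(z)=-2\pi i\sum_{k\ge m}\hat h(k)e^{2\pi ikz}$ for $\operatorname{Im}z>0$. By subharmonicity, $I$ is convex and $e^{2\pi pmy}I(y)$ is nonincreasing. Hence
$$X:=\frac{I(y_1)-I(y_2)}{\pi p\gamma}\ge mI(y_1).\tag{6}$$

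Let $\kappa=p^2\gamma^2m=p^6\delta\Delta$, and fix a level $\sigma>0$. Split $h=h^1+h^2$, where $h^2$ consists of all cells with $M_t\le\kappa\sigma$ and all remaining atoms outside $T$ of modulus at most $\kappa\sigma$. Let $H=H_1+H_2$ be the corresponding splitting. The number of atoms of $h^1$ is at most
$$d(\sigma)=\#\{j:a_j>\kappa\sigma\}.$$

Center a cell at the origin and convolve it with the Poisson kernel of the line at height $y_1$. The result $f$ satisfies $|\hat f(\xi)|+|\hat f'(\xi)|/\Delta\le CM_te^{-2\pi\gamma|\xi|}$. Carlson's inequality $\|f\|_1^2\le C\|\hat f\|_2\|\hat f'\|_2$ gives $\|f\|_1\le CM_t/p$. Periodizing and adding the single atoms, we get
$$\|P_y*h^2\|_1\le C\sigma w(\sigma)\quad(y\ge y_1),\qquad w(\sigma):=\frac1{p\sigma}\sum_{a_j\le\kappa\sigma}a_j .$$
By Kolmogorov's inequality, $|\{x:|H_2(x+iy)|>v\}|\le C\sigma w(\sigma)/v$ for all $v>0$.

Write $A_\sigma(G,y)=\int_0^1\log^+(|G(x+iy)|/\sigma)\,dx$. The integrands for $H$ and $H_1$ differ by at most $|H_2/\sigma|^{1/2}$. Both vanish outside $\{|H|>\sigma/2\}\cup\{|H_2|>\sigma/2\}$. Let $e_y(\sigma)$ be the measure of the first set on the line of height $y$. Integrating the weak-type bound over the union gives
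$$|A_\sigma(H,y)-A_\sigma(H_1,y)|\le C\Big(\sqrt{e_y(\sigma)w(\sigma)}+w(\sigma)\Big).\tag{7}$$

The function $H_1$ is rational in $e^{2\pi iz}$, of degree at most $d(\sigma)$. For $a\neq0$, let $n(a)$ count its $a$-points in the open unit disc. Since $h^1$ is real, reflection gives $n(a)+n(\bar a)\le d(\sigma)$. Following Cartan, average Jensen's formula for $H_1-a$ over $|a|=\sigma$. This gives
$$A_\sigma(H_1,y_1)-A_\sigma(H_1,y_2)\le\pi\gamma\,d(\sigma).\tag{8}$$

We now integrate over $\sigma\in(0,\infty)$. With $B'=\kappa^{-p}B$,
$$p\!\int\!A_\sigma(H,y)\,d(\sigma^p)=I(y),\qquad\int e_y(\sigma)\,d(\sigma^p)=2^pI(y),$$
$$\int d(\sigma)\,d(\sigma^p)=B',\qquad\int w(\sigma)\,d(\sigma^p)=\frac{\kappa B'}{1-p}.$$
By (6)–(8) and Cauchy–Schwarz,
$$X\le B'+\frac C\gamma\Big(\sqrt{\kappa XB'/m}+\kappa B'\Big)\le B'+Cp\big(\sqrt{XB'}+B'\big).$$
Thus $X\le(1+Cp)B'\le(1+C\varepsilon^2)\Delta^{-p}B$.

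Choose $y_*\in[y_2,y_3]$ such that $H$ has no zero at height $y_*$. Let $g$ be the outer function with $|g(x)|^2=|H(x+iy_*)|^p$. By the maximum principle,
$$|H(z+iy_*)|^p\le e^{-2\pi pm\operatorname{Im}z}|g(z)|^2\qquad(\operatorname{Im}z\ge0),\tag{9}$$
with equality on the real line. Integrating over a period and differentiating at height zero gives $-I'(y_*)\ge2\pi pE(g)$. Convexity gives $-I'(y_*)\le\pi pX$. Therefore
$$2\Delta^pE(g)\le(1+C\varepsilon^2)B.\tag{10}$$

*Step 3: bounding the cells by $g$.* The function $M_t(y)$ is log-convex in $y$, and $M_t(\eta/2)\le Cb_t/p$ by (4). The height $\eta$ is a convex combination of $y_4$ and $\eta/2$, with weight at most $8p$ on the latter. Hence
$$\sum_tM_t^p\le\sum_tM_t(y_4)^p+CpB.\tag{11}$$

Extend $h$ periodically to $\mathbb R$, and put
$$\psi(z)=(z/\Delta)^le^{-2\pi i\xi z-2\pi|\xi|y_4},\qquad\chi(z)=\frac1\eta\int_{-r}^re^{-\pi(z-u)^2/\eta^2}du .$$
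We split the test function defining $M_t(y_4)$ as $1_{[-r,r]}\psi=\chi\psi+\phi$. The following bounds are uniform in $\xi$ and $l$.

By the residue theorem, $\sum_\lambda h_\lambda(\chi\psi)(\lambda-t)$ is a contour integral of $H(t+z)\chi(z)\psi(z)$ over the lines $\operatorname{Im}z=\pm y_4$. On these lines $|\chi(z)|\le C\chi(\operatorname{Re}z)$. The modulus of the sum is therefore at most
$$C\Delta\sum_{j\in\mathbb Z}e^{-cj^2/p^2}\sup_{|x-j\Delta|\le\Delta/2}|H(t+x+iy_4)| .$$
Take $p$-th powers and sum over $t$. By (9) and Lemma 1(ii), applied to each translate $g(\cdot+j\Delta)$, the result is at most $(1+Cp)\Delta^p(\sqrt\Lambda+C\varepsilon)^2E(g)$.

The remainder satisfies $|\phi(x)|\le Ce^{-(|x|-r)^2/\eta^2}$ on $\mathbb R$, and $\eta|\phi'(x)|$ obeys the same bound for $|x|\ne r$. After taking $p$-th powers and summing over $t$, the atoms of $Z$ contribute at most $C\sqrt pB$, by (3) and (4). By (4), the atoms within $\Delta/8$ of a point $t'\in T+\mathbb Z$ contribute at most
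$$Cp^{-1}b_{t'}e^{-c(1+|t-t'|/\Delta)^2/p^2}$$
to the sum for $t$. The $p$-th powers of these terms add up to at most $Ce^{-c/p}B$.

Combining these bounds with (10), (11) and $\Lambda\le1$ gives $2\sum_tM_t^p\le(\Lambda+C\varepsilon)B$. Then (5) gives $J(h)\ge(1-\Lambda-C\varepsilon)B$, which is positive when $C_0>C$. ∎

Let $\theta=\sum_tP_\Delta(\cdot-t)$, and define
$$\Lambda'=\sup_g\frac{\int|g|^2\theta}{E(g)}\ge\Lambda .$$
Let $\Pi$ be the projection onto nonnegative frequencies. The inequality $\Lambda'\le s$ says that the operator $g\mapsto Dg-\Pi(ug)$, with $u=p\theta/(2s)$, is bounded below by $-pm/2$. This is the Benjamin–Ono Lax operator.

**Corollary 1** *(i) For $p$ below an absolute constant, $L_p$ resolves every $T$ with $\triangle(T)\ge(1+C\sqrt{p\log(1/p)})/m$.*

*(ii) $L_p$ resolves $T$ if*
$$K+\frac p2\sum_{k\ge1}e^{-4\pi k\Delta}\Big|\sum_{t\in T}e^{2\pi ikt}\Big|^2\le(1-C\varepsilon)m .$$

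*Proof* For (i), take $\delta=1+C\sqrt{p\log(1/p)}\le2$. Lemma 1(i) with $w=\Delta^{-1}1_{[-\Delta/2,\Delta/2]}$ gives $\sqrt\Lambda\le\delta^{-1/2}+O(\sqrt p)$, so Theorem 2 applies.

For (ii), let $\lambda_0$ be the lowest eigenvalue of the Lax operator. By the trace formulas of Gérard and Kappeler [12, Proposition 3.1], there are numbers $\gamma_n\ge0$ with
$$-\lambda_0=\int u+\sum_{n\ge1}\gamma_n,\qquad\sum_{n\ge1}n\gamma_n=\sum_{k\ge1}|\hat u(k)|^2 .$$
Thus $-\lambda_0\le\int u+\sum_{k\ge1}|\hat u(k)|^2$. With $s=1-C_0\varepsilon$ and $C=2C_0$, the hypothesis gives $-\lambda_0\le pm/2$. Hence $\Lambda\le s$. ∎

### 4.2 Failure of recovery

We now reverse the construction. The extremal function for $\Lambda'$ prescribes a density of nodes, which we discretize.

**Lemma 2** *The supremum defining $\Lambda'$ is attained by a function $g$ with $g_0=1$ that is smooth and zero-free on the closed disc in the variable $e^{2\pi iz}$. Put $\psi=|g|^2$ on $\mathbb T$ and $\rho=2m+\frac2p|D|\log\psi$. Then*
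$$\rho\ge m+\theta/\Lambda',\qquad\int\rho\,(P_y*\psi)\le\int\rho\psi=2E(g)\quad(y>0).$$

*Proof* A maximizer exists by compactness. It solves $Dg=\Pi(Vg)$ with $V=\frac p2(\theta/\Lambda'-m)$, so it is smooth. It has no interior zero, since dividing by a Blaschke factor preserves $\psi$ and strictly lowers $\mathcal D(g)$ [4]. We may therefore normalize $g_0=1$.

Write $Vg-Dg=\bar q$, where $q$ has only positive frequencies. Then $V\psi-\bar gDg=\overline{qg}$. The imaginary part gives $D\psi=qg-\overline{qg}$, whence $|D|\psi=2\operatorname{Re}(qg)$. The real part now reads
$$V\psi-\operatorname{Re}(\bar gDg)=\tfrac12|D|\psi,\qquad\text{where }|D|\psi=\lim_{y\downarrow0}\frac{\psi-P_y*\psi}{2\pi y}.\tag{12}$$
At a boundary zero of $g$, the left side would vanish. The right side would be negative, because $P_y\ge\tanh\pi y$. So there is no such zero.

It follows that $\rho=2m+\frac4p\operatorname{Re}(Dg/g)$, and hence $\int\rho\psi=2E(g)$. Since $P_y*\psi(x)\ge|g(x+iy)|^2$, we have $|D|\psi\le2\operatorname{Re}(\bar gDg)$. Then (12) gives $\operatorname{Re}(Dg/g)\ge V/2$, which is the lower bound on $\rho$.

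Finally, for $y\ge0$,
$$\int(P_y*\psi)\,|D|\log\psi=\frac12\iint\big(\psi(x)-\psi(x')\big)\log\frac{\psi(x)}{\psi(x')}\,k_y(x-x')\,dx\,dx',$$
where $k_y$ is the periodization of $(x^2-y^2)/(2\pi^2(x^2+y^2)^2)$. The remaining inequality follows from $k_y\le k_0$. ∎

Discretizing a logarithmic potential by arcs of unit mass is classical [17]. We use a random version. Put $\mathcal L(x)=\log|2\sin\pi x|$.

**Lemma 3** *Let $\nu$ be a density on $\mathbb T$ of integer mass, with $|(\log\nu)'|\le1/\Delta$ and $\nu\ge1/\ell$, where $\ell\ge\Delta$. Divide $\mathbb T$ into arcs of unit mass, and draw $Y_i$ from $\nu$ on the $i$-th arc. For all $x$ and $|q|\le1/2$,*
$$\sum_i\log\mathbb E\,e^{q(\mathcal L(x-Y_i)-\mathbb E\mathcal L(x-Y_i))}\le C|q|\log(2\ell/\Delta),$$
*and each summand is nonnegative.*

*Proof* Nonnegativity is Jensen's inequality. Let $[u_i,v_i]$ be the range of distances from $x$ to the $i$-th arc. These intervals have length at most $\ell$ and cover almost every distance at most twice.

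The variable $\mathcal L(x-Y_i)$ has range at most $r_i=\log(v_i/u_i)$. By Hoeffding's lemma and the trivial bound, its summand is at most $|q|\min(r_i,r_i^2)$. The arcs with $u_i\ge\ell$ have $\sum r_i^2\le8\ell\int_\ell^\infty u^{-2}du=8$. Those with $\Delta\le u_i<\ell$ have $\sum r_i\le2\log(2\ell/\Delta)$.

It remains to treat $u_i<\Delta$. Put $b=\min(\Delta,1/\nu(x))$. Within distance $2\Delta$ of $x$, the density is within a factor $e^2$ of $\nu(x)$. If $\Delta\nu(x)\ge e^2$, all these arcs have length comparable to $b$. Those with $u_i\ge b$ then have $\sum r_i^2\le C$, and $O(1)$ arcs are left. If $\Delta\nu(x)<e^2$, there are only $O(1)$ arcs with $u_i<\Delta$.

For each leftover arc, $U=\operatorname{dist}(x,Y_i)/b$ satisfies $U\le C\ell/\Delta$ and $\mathbb P(U\le u)\le Cu$. Thus $\mathbb EU^{\pm1/2}\le C\sqrt{\ell/\Delta}$. Since $\mathcal L(x-Y_i)-\log(bU)$ is bounded, Jensen's inequality bounds the summand by $C|q|\log(2\ell/\Delta)$. ∎

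**Theorem 3** *There is an absolute constant $C_1$ with the following property. If $C_1(\varepsilon+1/m)\le1$ and $\Lambda\ge1+C_1(\varepsilon+1/m)$, then some real signal on $T$ is not an $L_p$ minimizer, even among real measures.*

*Proof* Take $g,\psi,\rho$ from Lemma 2, and set
$$\nu_1=P_\Delta*(\rho-\theta/\Lambda')+\beta,\qquad\nu_2=(1-1/\Lambda')P_\Delta*\theta+\beta .$$
Choose $\beta\in[pm,pm+1)$ so that $\nu_2$ has integer mass $n$. Then $\nu_1$ has mass $n+2m-K$. Both densities satisfy the assumptions of Lemma 3 with $\ell=1/(pm)$.

Draw points $Y_i$ from $\nu_1$ and $Z_i$ from $\nu_2$ as in that lemma, all independently. Let $h$ be given by (2), with nodes $T\cup\{Y_i\}$, which are almost surely distinct.

We have $\hat{\mathcal L}(0)=0$ and $\hat{\mathcal L}(k)=-1/(2|k|)$ otherwise. Also $\int\log\psi=0$. Hence $\mathcal L*\rho=-p^{-1}\log\psi$, and
$$\mathcal L*(\nu_2-\nu_1)(x)=\frac1p\log|g(x+i\Delta)|^2+\sum_t(P_{2\Delta}*\mathcal L)(x-t).\tag{13}$$
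Moreover,
$$(P_{2\Delta}*\mathcal L-\mathcal L)(x)=-2\pi\Delta+\frac12\log\Big(1+\frac{\sinh^22\pi\Delta}{\sin^2\pi x}\Big).\tag{14}$$
Since $K\Delta\le1$ and $(P_{2\Delta}*\mathcal L)(0)\ge\log(c\Delta)$, these identities give
$$\mathbb E\log|h_t|\ge p^{-1}\log|g(t+i\Delta)|^2+\log(c\Delta).$$
By Jensen's inequality and Lemma 1(i),
$$\mathbb E\sum_t|h_t|^p\ge(c\Delta)^pN(g)^2\ge(1-C\varepsilon)\Delta^p\Lambda'E(g).\tag{15}$$

To bound $|h_{Y_i}|^p$, condition on $Y_i=x$. Apply Lemma 3 with $q=-p$ to the other $Y_j$, and with $q=p$ to the $Z_j$. Replacing their logarithmic potentials by the means costs a factor $e^{C\varepsilon^2}$. Restoring the missing $i$-th arc in (13) costs at most $(2\pi\ell)^p\le\Delta^pe^{C\varepsilon^2}$. By separation, the sum of (14) over the translates $x-t$ is at most $C+\log^+(\Delta/\operatorname{dist}(x,T))$. Therefore
$$\mathbb E\sum_i|h_{Y_i}|^p\le\Delta^pe^{C\varepsilon^2}\int\nu_1\,(P_\Delta*\psi)\max\Big(1,\frac\Delta{\operatorname{dist}(x,T)}\Big)^pdx .$$
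The function $\nu_1\,(P_\Delta*\psi)$ varies by a bounded factor over distance $\Delta$. The last factor can thus be removed at a cost of $1+Cp$. By Lemmas 2 and 1(i),
$$\begin{aligned}\int\nu_1\,(P_\Delta*\psi)&=\int\rho\,(P_{2\Delta}*\psi)-\frac1{\Lambda'}\sum_t(P_{3\Delta}*\psi)(t)+\beta\int\psi\\&\le\big(2-(1-C\sqrt p)+p+1/m\big)E(g).\end{aligned}$$
So the expected cost outside $T$ is at most $(1+C\varepsilon+C/m)\Delta^pE(g)$. Comparing with (15) and using $\Lambda'\ge\Lambda$, we get $\mathbb EJ(h)<0$ when $C_1$ is large. ∎

## 5 Resolution limits

### 5.1 The transition curve below the Rayleigh length

Let $s(p,K,m)$ be the infimum of those $s>0$ for which $L_p$ resolves every $T$ with $|T|\le K$ and $\triangle(T)\ge s/m$. For $v>0$, define
$$W(v)=\max_{\|u\|_{L^2(0,1)}=1}\int_0^\infty\frac{|\hat u(\xi)|^2}{v+\xi}\,d\xi,\qquad\hat u(\xi)=\int_0^1u(x)e^{-2\pi i\xi x}dx .$$

**Theorem 4** *If $p\to0$, $pK\to\tau\in(0,\infty)$ and $K/m\to0$, then*
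$$s(p,K,m)\longrightarrow R(\tau):=\frac2\tau\,W^{-1}\Big(\frac2\tau\Big).$$
*Equally spaced sources are asymptotically the worst case. The function $R$ increases from 0 to 1. With $\gamma_E$ denoting Euler's constant,*
$$R(\tau)\sim\frac{e^{3/2-\gamma_E}}{\pi\tau}\,e^{-2/\tau}\qquad(\tau\to0).$$

*Proof* The maximum defining $W$ is attained by compactness. Consequently $W$ is strictly decreasing, while $vW(v)$ is strictly increasing and less than 1. In particular $W$ is continuous. Testing with $u=e^{2\pi i\sqrt vx}$ shows that $vW(v)\to1$ as $v\to\infty$.

As $v\to0$, the kernel of the quadratic form is
$$\int_0^\infty\frac{e^{2\pi i\xi x}}{v+\xi}\,d\xi=\log\frac1v-\gamma_E-\log(2\pi|x|)+\frac{i\pi}2\operatorname{sign}x+o(1),$$
uniformly for $0<|x|\le1$. The first term has rank one and dominates, so $W(v)=\log(1/v)+3/2-\gamma_E-\log2\pi+o(1)$. Since $R(\tau)=vW(v)$ at $v=W^{-1}(2/\tau)$, the stated properties of $R$ follow.

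Fix $\delta\in(0,2]$, so that $\varepsilon+1/m\to0$. Let $A$ be the union of the arcs of length $\Delta$ centered at the points of $T$, and put
$$\Lambda_A=\sup_g\frac{\int_A|g|^2}{\Delta E(g)}.$$
By Lemma 1(i), $\sqrt\Lambda=\sqrt{\Lambda_A}+O(\sqrt p)$.

We claim that among sets of a given measure, $\Lambda_A$ is largest for an arc. By density and division by Blaschke factors, it suffices to consider smooth zero-free $g$. If $g$ is outer and $\psi=|g|^2$ is positive and Lipschitz, then (compare [4])
$$\mathcal D(g)=\frac12\int\psi\,|D|\log\psi=\lim_{y\downarrow0}\frac1{4\pi y}\int\psi\,(\log\psi-P_y*\log\psi).$$
By the rearrangement inequality on the circle [1], $\int f_1\,(P_y*f_2)$ does not decrease when $f_1,f_2$ are replaced by their symmetric decreasing rearrangements. Rearranging $\psi$ therefore does not increase the energy of its outer function. The integral of the rearranged $\psi$ over the centered arc of length $|A|$ is at least $\int_A\psi$. This proves the claim.

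For $K$ points with spacing $\Delta$, the set $A$ is an arc of length $a=K\Delta$. Duality and rescaling give
$$\Lambda_A=\frac{pK}2\sup_{\|u\|_{L^2(0,1)}=1}a\sum_{k\ge0}\frac{|\hat u(ak)|^2}{v+ak},\qquad v=\frac{pK\delta}2 .$$
Since $|\hat u|\le1$ and $\|\hat u'\|_2\le2\pi$, the function $|\hat u(\xi)|^2/(v+\xi)$ has variation at most $C/v$ on $[0,\infty)$. Hence
$$\Lambda_A=\tfrac{pK}2W(v)+O(K/m)\longrightarrow\tfrac\tau2W(\tau\delta/2).$$
This limit is less than 1 for $\delta>R(\tau)$ and greater than 1 for $\delta<R(\tau)$. In the first case, Theorem 2 applies to every admissible support. In the second, Theorem 3 applies to the equally spaced one. ∎

### 5.2 Concave penalties at the Rayleigh length

If $\triangle(T)>1/m$, then $K\le f_c$, and $L_0$ resolves $T$. We show that every other separable concave penalty needs a strictly larger separation.

**Theorem 5** *Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\varphi(0)=0$, and not constant on $(0,\infty)$. There is $\kappa=\kappa(\varphi)>1$ such that, for all large $f_c$, some real signal with separation at least $\kappa\lambda_c$ does not minimize $\sum_t\varphi(|\mu_t|)$ among real measures with the same data. The same conclusion holds for $L_{1-2}$.*

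*Proof* Constants in this proof may depend on $\varphi$. We choose a small $\eta$, then a large $M$, and then a large integer $n$.

*Step 1: a profile.* Let $\varphi'$ be the right derivative, and put $\chi(w)=\operatorname{sign}(w)\,\varphi'(1/|w|)$, with $\chi(0)=0$. This function is odd, nondecreasing and locally bounded. It is not almost everywhere affine. Otherwise $\varphi'(u)=b/u$ with $b>0$, which contradicts $\varphi\ge0$. Define
$$A(\alpha,\sigma)=\sigma\int_0^{2\pi}\chi(\alpha-\sigma\cos u)\cos u\,du .$$
This is continuous for $\sigma>0$, and $A(\cdot,\sigma)/(\pi\sigma^2)\to-\chi'$ in distributions as $\sigma\to0$. So $A(\cdot,\sigma)$ is nonconstant for some $\sigma$. We can therefore fix $\alpha_+\ne\alpha_-$ and a small $\omega>0$ with
$$\Gamma:=A(\alpha_+,\sigma e^{\pi\omega/2})-A(\alpha_-,\sigma e^{-\pi\omega/2})>0 .$$
Let $\alpha(x)$ equal $\alpha_+$ on $[0,\frac12)$ and $\alpha_-$ on $[-\frac12,0)$. Put
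$$F(x)=\sigma\big(1-(1-e^{-M})e^{2\pi ix}\big)^{i\omega},\qquad f=\operatorname{Re}F,\qquad w=\alpha-f .$$
Then $|F|\le C$ and $|F'(x)|\le C/(e^{-M}+|x|)$. In particular, $f$ and $w$ have total variation $O(M)$.

On the range $e^{-M+\sqrt M}\le\pm x\le e^{-\sqrt M}$ we have, uniformly as $M\to\infty$,
$$F(x)=\sigma e^{\pm\pi\omega/2}e^{i\omega\log|2\pi x|}+o(1),\qquad xF'(x)=i\omega F(x)+o(1).$$
The other values of $x$ contribute $O(\sqrt M)$ to $\int|F'|$. Thus $F$ makes about $\omega M/(2\pi)$ turns near each of two circles, counterclockwise for $x>0$ and clockwise for $x<0$.

For a fixed constant $C$, put $\Omega_\eta(w)=\eta+\chi(w+C\eta)-\chi(w-C\eta)$. Substitute $u=\omega\log|2\pi x|$, and use that $\chi$ is monotone and continuous outside a countable set. This gives
$$\lim_{M\to\infty}\frac1M\int\chi(w)\operatorname{Im}F'=\frac{\omega\Gamma}{2\pi},\qquad\lim_{\eta\to0}\limsup_{M\to\infty}\frac1M\int\Omega_\eta(w)|F'|=0.\tag{16}$$

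*Step 2: the nodes.* Sample the profiles at $x_j=(j+\vartheta)/n$ for $j\in\mathbb Z/n\mathbb Z$, with $\vartheta$ chosen so that every $w_j=w(x_j)$ is nonzero. On $\mathbb R/n\mathbb Z$, put
$$t_j=j+\eta(f_j+w_j)=j+\eta\alpha(x_j),\qquad s_j=j+\eta(f_j-w_j).$$
Let $h$ be the measure (2) with empty numerator, on these $2n$ nodes divided by $n$. It annihilates the frequencies $|k|<n$.

Write $L(x)=\log|2\sin(\pi x/n)|$, and measure $|j-k|$ modulo $n$. For $0<l<n$, we have the elementary identities
$$\sum_{k\ne0}L'(k)e^{-2\pi ilk/n}=-i\pi\Big(1-\frac{2l}n\Big),\qquad\sum_{k\ne0}L''(k)\big(1-e^{-2\pi ilk/n}\big)=-\frac{2\pi^2l(n-l)}{n^2}.$$
The Fourier coefficients of $F$ decay exponentially. So, uniformly in $j$ as $n\to\infty$,
$$\sum_{k\ne j}L'(j-k)f_k=\pi\operatorname{Im}F(x_j)+o(1),\qquad n\sum_{k\ne j}L''(j-k)(f_j-f_k)=-\pi\operatorname{Im}F'(x_j)+o(1).\tag{17}$$

In $\log|h_\lambda|=-\sum_{\lambda'\ne\lambda}L(\lambda-\lambda')$, expand to first order the terms coming from the other pairs. Use $\sum_{k\ne0}L'(k)=0$, $|L''(k)|\le C/k^2$ and the first relation in (17). After multiplying $h$ by a constant, we obtain
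$$|h_{t_j}|=\frac{1+O(\eta)}{|w_j|},\qquad|h_{s_j}|=\frac{1+O(\eta)}{|w_j|}.\tag{18}$$

We need the ratio more precisely. It is given exactly by
$$r_j:=\log\Big|\frac{h_{s_j}}{h_{t_j}}\Big|=\sum_{k\ne j}\sum_\pm\int_{-\eta w_j}^{\eta w_j}L'\big(j-k+\eta(f_j-f_k)\pm\eta w_k+x\big)\,dx .$$
If $(f_k,w_k)$ is replaced by $(f_j,w_j)$ throughout, the sum vanishes, because $L'$ is odd. Subtract that sum and apply Taylor's theorem to get
$$\frac{r_j}{w_j}=4\eta^2\sum_{k\ne j}L''(j-k)(f_j-f_k)+O\Big(\eta^3\sum_{k\ne j}\frac{|f_j-f_k|+|w_j-w_k|}{|j-k|^3}\Big).\tag{19}$$
By the variation bound, the error terms sum over $j$ to $O(\eta^3M)$.

*Step 3: comparing costs.* By (18) and the monotonicity of $\varphi'$,
$$\varphi(|h_{s_j}|)-\varphi(|h_{t_j}|)=\big(\chi(w_j)+O(\Omega_\eta(w_j))\big)\frac{r_j}{w_j}.$$
The functions $\chi(w)$ and $\Omega_\eta(w)$ are Riemann integrable. Hence (17) and (19) give
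$$\limsup_{n\to\infty}\sum_j\big(\varphi(|h_{s_j}|)-\varphi(|h_{t_j}|)\big)\le-4\pi\eta^2\!\int\!\chi(w)\operatorname{Im}F'+C\eta^2\!\int\!\Omega_\eta(w)|F'|+C\eta^3M .$$
By (16), we can fix $\eta$ so that the right side is at most $-\eta^2\omega\Gamma M$ for all large $M$.

The $t_j$ have spacing exactly 1, except at the two jumps of $\alpha$. For large $n$, one of the two indices adjacent to each jump has $|w_j|\ge|\alpha_+-\alpha_-|/4$. Let $T$ consist of all $t_j$ except these two points. By (18), counting them outside $T$ changes the cost difference by at most $4\varphi(C)$. So for large $M$, and then large $n$,
$$\sum_{\lambda\notin T}\varphi(|h_\lambda|)<\sum_{t\in T}\varphi(|h_t|).\tag{20}$$
All gaps of $T$ are at least 1, and two of them exceed $3/2$. A small displacement of the nodes therefore makes every gap at least some $\kappa'>1$. By continuity of (2), the inequality (20) is preserved.

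Rescale to $\mathbb T$, and lift $h$ and $T$ through the $k$-fold covering of $\mathbb T$, keeping the weights. The lifted measure annihilates all frequencies of modulus less than $kn$ and still satisfies (20). The lifted support has separation at least $\kappa'/(kn)$. Taking $k=\lceil(f_c+1)/n\rceil$ and any $\kappa\in(1,\kappa')$ proves the claim for $\varphi$.

For $L_{1-2}$, use the example for $\varphi(u)=u$. Under the covering, the gap between the two $L_1$ norms grows like $k$, while both $L_2$ norms are $O(\sqrt k)$. ∎

**Remarks.** The amplitudes in Theorem 5 are adapted to the penalty, and $\kappa$ may be very close to 1. The theorem is therefore consistent with the success rates for random signals in [15]. For $L_p$ with small $p$, Theorem 5 and Corollary 1 place the asymptotic worst-case separation factor in $(1,\ 1+C\sqrt{p\log(1/p)}\,]$.

## 6 Conclusions

For small $p$, large $f_c$, and separations that are not exponentially small in $1/p$, one eigenvalue decides whether $L_p$ minimization resolves a given support, outside a narrow transition window. In the limit $p\to0$, $pK\to\tau$, $K/f_c\to0$, this determines the critical separation exactly, and it lies below the Rayleigh length. With no bound on the number of sources, every fixed separable concave penalty other than $L_0$ fails strictly above that length, and so does $L_{1-2}$.

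We have not optimized the absolute constants, so the criterion gives no numerical guarantee at a prescribed exponent such as $p=1/2$. We also make no claim that the difference of convex algorithms in [15] find the global minimizers.

## References

1. Baernstein II, A., Taylor, B.A.: Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. Duke Math. J. **43**, 245–268 (1976)
2. Batenkov, D., Goldman, G., Yomdin, Y.: Super-resolution of near-colliding point sources. arXiv:1904.09186 (2019)
3. Candès, E.J., Fernandez-Granda, C.: Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math. **67**(6), 906–956 (2014)
4. Carleson, L.: A representation formula for the Dirichlet integral. Math. Z. **73**, 190–196 (1960)
5. Chartrand, R.: Exact reconstruction of sparse signals via nonconvex minimization. IEEE Signal Process. Lett. **14**(10), 707–710 (2007)
6. Demanet, L., Nguyen, N.: The recoverability limit for superresolution via sparsity. arXiv:1502.01385 (2015)
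7. Donoho, D.L.: Superresolution via sparsity constraints. SIAM J. Math. Anal. **23**(5), 1309–1331 (1992)
8. Duval, V., Peyré, G.: Exact support recovery for sparse spikes deconvolution. Found. Comput. Math. **15**(5), 1315–1355 (2015)
9. Fernandez-Granda, C.: Super-resolution of point sources via convex programming. Inf. Inference **5**(3), 251–303 (2016)
10. Ferreira Da Costa, M., Dai, W.: A tight converse to the spectral resolution limit via convex programming. arXiv:1801.04761 (2018)
11. Garnett, J.B.: Bounded Analytic Functions. Academic Press (1981)
12. Gérard, P., Kappeler, T.: On the integrability of the Benjamin–Ono equation on the torus. Comm. Pure Appl. Math. **74** (2021); arXiv:1905.01849
13. Gribonval, R., Nielsen, M.: Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Appl. Comput. Harmon. Anal. **22**(3), 335–355 (2007)
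14. Liu, P., Ammari, H.: A mathematical theory of super-resolution and two-point resolution. arXiv:2211.15208 (2022)
15. Lou, Y., Yin, P., Xin, J.: Point source super-resolution via non-convex $L_1$ based methods. J. Sci. Comput. **68**, 1082–1100 (2016)
16. Moitra, A.: Super-resolution, extremal functions and the condition number of Vandermonde matrices. In: Proc. STOC (2015)
17. Totik, V.: Weighted Approximation with Varying Weight. Lecture Notes in Mathematics 1569, Springer (1994)
18. Wang, M., Xu, W., Tang, A.: On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. arXiv:1011.5936 (2010)
19. Yang, Z., Xie, L.: Achieving high resolution for super-resolution via reweighted atomic norm minimization. arXiv:1410.4319 (2014)
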